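# Asymptotically Efficient Adaptive Control of Partially Observed Markov Chains: Finite Parameter Space

Claude

*Autonomous unpublished manuscript*

**Abstract—A finite controlled Markov chain depends on an unknown parameter θ from a finite set, and the controller sees only a function of the state. The *loss* of a control scheme is its shortfall from the best scheme that has the same observations and knows θ. Under a forgetting condition on the chain, we find a constant c(θ) such that every *uniformly good* scheme loses at least (c(θ)−o(1)) log n in n steps. We construct one scheme that attains this bound at *every* parameter value. The optimal control law need not be unique, and the rewards need not be observed. The result contains the theorem of Agrawal, Teneketzis, and Anantharam for observed chains, including its case of bounded loss. A second theorem replaces forgetting by the ability to restart the chain. It assumes observed rewards, distinct optimal mean rewards, and a bounded solution of the optimality equation.**

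## I. Introduction

Suppose that a finite Markov chain has to be controlled although neither its state nor its law is known. The state moves according to

$$P_\theta\{X_{t+1}=x'\mid X_t=x,\ U_t=u,\ \text{past}\}=P(x,x';u,\theta),\qquad P_\theta\{X_0=x\}=p(x;\theta),\tag{1.1}$$

where θ is an unknown element of a known finite set Θ. The controller sees only $Y_t=o(X_t)$. A noisy measurement is covered by making it a coordinate of the state.

The controller earns $J_n=\sum_{t<n}r(X_t,U_t;\theta)$, which it may be unable to observe. Let $J_n^*(\theta)$ be the largest expected reward available with the same observations when θ is known. The *loss* of a scheme γ is

$$L_n^\gamma(\theta)=J_n^*(\theta)-E^\gamma_\theta J_n.\tag{1.2}$$

A scheme is *uniformly good* if $L_n^\gamma(\theta)=o(n^\alpha)$ for all θ and all α>0. We seek a scheme whose loss has, at every θ, the smallest coefficient of log n possible for a uniformly good scheme.

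For an observed state, Agrawal, Teneketzis, and Anantharam [1] solved this problem, building on the bandit theory of Lai and Robbins [2]. They assumed that every stationary law gives an ergodic chain and that the optimal law is unique. Graves and Lai [3] allowed general state spaces and compact parameter sets, with a given finite family of control laws. Burnetas and Katehakis [4] treated unstructured irreducible models. Boone and Maillard [5] and Boone [6] found the exact coefficient for observed communicating chains. Exact coefficients are also known for independent repetitions of finitely many experiments with partial feedback [7], [8].

Less is known when the state is hidden. Di Masi and Stettner [9] gave nearly self-optimizing schemes. Polynomial bounds on the loss for continuous parameter sets appear in [10], [11], and logarithmic upper bounds for certain restless bandits in [12]. The work closest to our setting is that of Jafarnia-Jahromi, Jain, and Nayyar [13]. They prove an O(log n) bound for finite Θ, assuming that every control, after every history, separates every two parameter values by a fixed divergence. Under that assumption no deliberate experiment is needed. None of [9]–[13] determines the optimal coefficient.

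The results for observed chains cannot be applied to the conditional law of the state, since that law depends on θ. Nor can one keep to finitely many control laws. In the example of Section IV-D, every law that experiments with positive frequency pays too much for its information. We therefore work on the space of histories, and we price information as the largest bonus that can be paid for it without raising the optimal mean reward. A separation argument turns this price into experiments of finite length. A dichotomy (Lemma 3.2) deals with parameter values that share an optimal law.

Several ingredients are borrowed. The change of measure comes from [2], and the use of (2.1) from [16]. Experimenting as if the estimate were true goes back to Chernoff [14]. A likelihood-ratio threshold of order $n(\log n)^p$ is used in [1]. The minimum in (3.2) is analogous to one that arises in identification with several correct answers [15]. Condition F2 and Lemmas 2.1 and 2.3 follow the classical treatment of filters and of the optimality equation [17], [18].

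Section II expresses the loss as a sum of nonnegative costs. Section III proves the lower bound. Section IV constructs the scheme and proves the main result, Theorem 4.1. Section V treats chains without forgetting.

## II. The Problem

### A. The System Model

The sets $\mathcal X,\mathcal Y,\mathcal U$ of states, observations, and controls are finite. The history is $H_t=(Y_0,U_0,\dots,U_{t-1},Y_t)$, and $\mathcal F_t=\sigma(H_t)$. A *scheme* draws $U_t$ from a distribution depending on $H_t$. A *law* is a scheme that does not randomize. We drop the superscript γ when the scheme is clear. The letter C denotes constants independent of time and of the history.

For a history h, let $|h|$ be its number of transitions. Let $q_\theta(y'\mid h,u)$ be the conditional probability of the next observation, and let $r_\theta(h,u)$ be the conditional mean reward. We say that *rewards are observed* if $r(x,u;\theta)$ depends only on $(o(x),u)$.

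Let $M_\theta(y,u,y')$ be the block of the matrix $P(\cdot,\cdot\,;u,\theta)$ with rows in $o^{-1}(y)$ and columns in $o^{-1}(y')$. Call θ and θ′ *twins* if $q_\theta-q_{\theta'}\to0$ uniformly as $|h|\to\infty$. Until Section V we assume the following.

**F1)** Each block either vanishes for all θ, or has no zero row for any θ. In the second case $(y,u,y')$ is an *edge*. The resulting graph on $\mathcal Y$ is strongly connected, and $P_\theta\{Y_0=y\}>0$ for all y and θ.

**F2)** For some $k_0$ and all θ, every column of the product of the blocks along any path of $k_0$ edges is either zero or strictly positive.

**F3)** If θ and θ′ are twins, then $r_\theta-r_{\theta'}\to0$ uniformly as $|h|\to\infty$.

Histories are thus paths in the graph. The model of [1] satisfies F1–F3, with o the identity and blocks of size 1×1. Condition F2 also holds for hidden chains with positive transition matrices seen through any memoryless channel, which may depend on u and θ. It holds as well for restless bandits whose arms have positive transition matrices.

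Condition F3 is automatic if rewards are observed or there are no twins. It cannot be dropped. If nothing is observed and two parameter values reward opposite controls, every scheme has linear loss at one of them.

Write $Z_n(\theta,\theta')$ for the log-likelihood ratio of θ to θ′ based on $H_n$, and put $D^\gamma_n(\theta,\theta')=E^\gamma_\theta Z_n(\theta,\theta')$. Under $P_\theta$, the process $e^{-Z_n(\theta,\theta')}$ is a martingale of mean one. By the data-processing inequality, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P\|P')\ge P(\mathcal A)\log\frac1{P'(\mathcal A)}-\log2\quad\text{for every event }\mathcal A.\tag{2.1}$$

### B. Forgetting

Write $h\sim_kh'$ if h and h′ end with the same path of k edges. For k=0 this means that they end at the same vertex. For a function f of (h,u), or of h alone, put

$$\operatorname{var}_kf=\sup\{|f(h,u)-f(h',u)|:\ h\sim_kh',\ u\in\mathcal U\}.$$

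*Lemma 2.1:* There are $\epsilon_0>0$ and $\beta\in(0,1)$ such that $q_\theta\ge\epsilon_0$ on edges, and both $\operatorname{var}_kq_\theta(y'\mid\cdot)$ and $\operatorname{var}_kr_\theta$ are at most $C\beta^k$.

*Proof:* Take for $\epsilon_0$ the least row sum of a nonzero block.

Write the product of the blocks along a path of k edges as $N_1\cdots N_jN'$, where $j=\lfloor k/k_0\rfloor$ and each $N_i$ covers $k_0$ edges. By F2, there is a fixed $\kappa\in(0,1)$ with $N_i(x,\cdot)\ge\kappa N_i(\tilde x,\cdot)$ for any two rows. The vectors $w_i=N_{i+1}\cdots N_jN'\mathbf1$ are positive by F1. Define stochastic matrices

$$\Pi_i(x,x')=\frac{N_i(x,x')w_i(x')}{w_{i-1}(x)},\qquad \Pi'(x,x')=\frac{N'(x,x')}{w_j(x)}.$$

Then $\Pi_i(x,\cdot)\ge\kappa^2\Pi_i(\tilde x,\cdot)$, so $\Pi_i$ contracts total variation by the factor $1-\kappa^2$.

If the conditional law of the state at the start of the path is b, its conditional law at the end is $\nu\Pi_1\cdots\Pi_j\Pi'$, where $\nu(x)\propto b(x)w_0(x)$. Only ν depends on b. The conditional laws after $h\sim_kh'$ therefore differ by at most $(1-\kappa^2)^j$ in total variation. Both $q_\theta$ and $r_\theta$ are linear in this law. □

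Let $\mathcal B$ be the space of functions with finite norm

$$\|f\|=\sup|f|+\sup_k\beta^{-k}\operatorname{var}_kf.$$

By Lemma 2.1, $\mathcal B$ contains $r_\theta$ and the one-step information

$$I_{\theta\theta'}(h,u)=\mathrm{KL}\big(q_\theta(\cdot\mid h,u)\,\|\,q_{\theta'}(\cdot\mid h,u)\big).$$

If $v\in\mathcal B$, then $\mathcal B$ also contains $Q_\theta v(h,u)=\sum_{y'}q_\theta(y'\mid h,u)v(huy')$. We write $\Sigma_nf=\sum_{t<n}f(H_t,U_t)$. Thus $D_n(\theta,\theta')=D_0(\theta,\theta')+E_\theta\Sigma_nI_{\theta\theta'}$.

*Lemma 2.2:* Let a scheme π be started afresh at a stopping time σ, so that it sees only the history $H'_k$ from σ to σ+k.

i) Given $\mathcal F_\sigma$, the $P_\theta$-law of $(H'_k)_{k\ge0}$ has a density between 1/C and C with respect to $P_\theta^\pi(\cdot\mid Y_0=y)$, where $y=Y_\sigma$.

ii) For $f\in\mathcal B$, we have $\sum_k|f(H_{\sigma+k},U_{\sigma+k})-f(H'_k,U_{\sigma+k})|\le C\|f\|$.

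iii) $Z_{\sigma+k}-Z_\sigma$ is within C of the log-likelihood ratio computed from $H'_k$ alone.

*Proof:* We have $H_{\sigma+k}\sim_kH'_k$. Replacing one by the other changes f by at most $\|f\|\beta^k$, and changes $\log q_\theta$ on an edge by at most $C\beta^k$. Sum over k, noting that the probabilities of the controls cancel in i). □

### C. The Optimality Equation

*Lemma 2.3:* For each θ and $f\in\mathcal B$, there are a number $\rho_\theta(f)$ and a function v with $\|v\|\le C\|f\|$ such that

$$\rho_\theta(f)+v(h)=\max_u\{f(h,u)+Q_\theta v(h,u)\}\quad\text{for all }h.\tag{2.2}$$

*Proof:* For 0<α<1, let V be the bounded solution of $V=\max_u\{f+\alpha Q_\theta V\}$, and put $\operatorname{sp}V=\sup V-\inf V$. Comparing this equation at $h\sim_kh'$ gives

$$\operatorname{var}_kV\le\beta^k(\|f\|+C\operatorname{sp}V)+\alpha\operatorname{var}_{k+1}V.$$

Iterating, we obtain

$$\operatorname{var}_kV\le C\beta^k(\|f\|+\operatorname{sp}V).\tag{2.3}$$

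Fix h′ with $|h'|\ge k$. From any history there is a path of at most $|\mathcal Y|+k$ edges that ends with the last k edges of h′. Applying its controls realizes it with probability at least $\epsilon_0^{|\mathcal Y|+k}$. Repeated attempts therefore reach a history $\sim_kh'$ in a time T whose mean is at most a constant $C_k$. Since $(1-\alpha^T)\sup|V|\le T\|f\|$, we get

$$V(h)\ge V(h')-\operatorname{var}_kV-2C_k\|f\|\quad\text{for all }h.$$

Also, k iterations of the discounted equation give $\sup V\le\sup_{|h'|\ge k}V(h')+2k\|f\|$. Hence

$$\operatorname{sp}V\le\operatorname{var}_kV+2(C_k+k)\|f\|.$$

Choose k so that $C\beta^k\le1/2$ in (2.3). Then $\operatorname{sp}V\le C\|f\|$, and so $\|V-V(h_0)\|\le C\|f\|$ for a fixed $h_0$, uniformly in α. There are countably many histories. Along some sequence α→1, both $V-V(h_0)$ and $(1-\alpha)V(h_0)$ therefore converge pointwise. Their limits solve (2.2). □

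Let $\Gamma=\rho_\theta(f)+v-f-Q_\theta v\ge0$ be the slack in (2.2). A law that always chooses a control with zero slack is *greedy* for f. Under any scheme,

$$\Sigma_nf=n\rho_\theta(f)-\Sigma_n\Gamma+v(H_0)-v(H_n)+M_n,\tag{2.4}$$

where

$$M_n=\sum_{t<n}\big[v(H_{t+1})-Q_\theta v(H_t,U_t)\big]$$

is a $P_\theta$-martingale with bounded increments.

Consequently, after any history, the largest expected sum of f over the next m steps is within $C\|f\|$ of $m\rho_\theta(f)$. The same is true of the expected sum under a greedy law. In particular, $\rho_\theta$ is monotone, positively homogeneous, and continuous in the supremum norm.

### D. Analysis of the Reward Criterion

Take $f=r_\theta$ and fix a solution $v_\theta$ of (2.2). Write $\mu^*(\theta)=\rho_\theta(r_\theta)$, let $\Delta_\theta\in\mathcal B$ be the slack, and let $g_\theta$ be a greedy law. We call $\Delta_\theta$ the *cost* at θ, and put $A_n(\theta)=\Sigma_n\Delta_\theta$. By (2.4), uniformly over schemes,

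$$L_n(\theta)=E_\theta A_n(\theta)+O(1).\tag{2.5}$$

*Lemma 2.4:*

i) If θ and θ′ are twins, then $|Z_n(\theta,\theta')|\le C$ and $L_n(\theta')=E_{\theta'}A_n(\theta)+O(1)$ for every scheme.

ii) Otherwise there are $m_0$ and η>0 such that, after any history, $m_0$ uniformly random controls give a $P_\theta$-expected sum of $I_{\theta\theta'}$ of at least η. In particular, $\rho_\theta(I_{\theta\theta'})>0$.

*Proof:* Let $0\le f\in\mathcal B$. Either $f(h,u)\le\|f\|\beta^{|h|}$ everywhere, or this fails at some (w,u). In the second case, $f(h,u)$ is bounded away from zero on all histories ending with w, and these can be arbitrarily long.

For twins, the first case therefore applies to $\|q_\theta-q_{\theta'}\|_1$ and, by F3, to $|r_\theta-r_{\theta'}|$. This bounds $Z_n$ and gives

$$r_{\theta'}+Q_{\theta'}v_\theta-v_\theta=\mu^*(\theta)-\Delta_\theta+O(\beta^{|h|}).$$

Summing yields $E_{\theta'}J_n=n\mu^*(\theta)-E_{\theta'}A_n(\theta)+O(1)$. Since $A_n(\theta)$ is nonnegative and vanishes under $g_\theta$, this proves i).

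If the values are not twins, the second case applies to $\|q_\theta-q_{\theta'}\|_1$. With probability bounded below, random controls traverse w and then choose u within $|\mathcal Y|+|w|$ steps. Pinsker's inequality gives ii). □

We keep one member of each class of twins, and assign its constant c(θ), defined below, to the whole class. This loses nothing. Our lower bound on $A_n(\theta)/\log n$ holds in probability. Together with the upper bound on its mean, it gives $A_n(\theta)/\log n\to c(\theta)$ in $L^1(P_\theta)$ under our scheme. These statements, and boundedness of the expected cost, all survive a change of measure with bounded density. They thus pass to twins by Lemma 2.4 i). *From now on Θ contains no twins.*

*Lemma 2.5:* Suppose that rewards are observed and $\mu^*(\theta)<\mu^*(\theta')$. Let $\mathcal A_n=\{J_n\le n(\mu^*(\theta)+\mu^*(\theta'))/2\}$. Then, for every scheme,

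$$P_\theta(\mathcal A_n^c)\le C/n,\qquad P_{\theta'}(\mathcal A_n)\le C(1+L_n(\theta'))/n.$$

*Proof:* By (2.4), $J_n=n\mu^*(\theta)-A_n(\theta)+M_n+O(1)$, and the corresponding identity holds at θ′. Apply Chebyshev's inequality to the two martingales and Markov's inequality to $A_n(\theta')$. □

## III. A Lower Bound on the Loss

For $B\subset\Theta\setminus\{\theta\}$, define the *price of information* against B by

$$c(\theta,B)=\liminf_{s\to\infty}\frac1s\,\inf_{n,\gamma}\big\{L_n^\gamma(\theta):\ D_n^\gamma(\theta,\theta')\ge s\text{ for all }\theta'\in B\big\}.\tag{3.1}$$

Call a set $G\ni\theta$ *compatible* at θ if there is one scheme π for which $L_n^\pi(\theta')$ and $D_n^\pi(\theta,\theta')$ are bounded in n for all $\theta'\in G$. The set {θ} is compatible. Our constant is

$$c(\theta)=\min_{G\text{ compatible at }\theta}c(\theta,\Theta\setminus G).\tag{3.2}$$

The controller may leave a compatible set unresolved, and must pay to reject all other values.

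In this section θ is fixed. For a vector $\lambda\ge0$ indexed by $\Theta\setminus\{\theta\}$, write $|\lambda|=\sum\lambda_{\theta'}$ and $\lambda\cdot I=\sum\lambda_{\theta'}I_{\theta\theta'}$, and define $\lambda\cdot Z_n$ likewise. Put

$$\Lambda=\{\lambda\ge0:\ \rho_\theta(r_\theta+\lambda\cdot I)=\mu^*(\theta)\}.$$

*Lemma 3.1:* For every B,

$$c(\theta,B)=\max\{|\lambda|:\ \lambda\in\Lambda,\ \lambda=0\text{ outside }B\}<\infty.\tag{3.3}$$

Moreover, for each s≥1 there is an integer m(s) with the following property. After any history, some randomized plan of m(s) steps has expected sum of $I_{\theta\theta'}$ at least s for every $\theta'\in B$, and expected cost at most $c(\theta,B)s+C$. Here C does not depend on s.

*Proof:* For a≥0 and w≥0, let $\psi(a,w)=\rho_\theta(w\cdot I-a\Delta_\theta)$. The law $g_\theta$ shows that ψ≥0. By (2.4), $\lambda\in\Lambda$ if and only if $\psi(1,\lambda)=0$. Since

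$$\psi(1,\lambda)\ge\lambda_{\theta'}\rho_\theta(I_{\theta\theta'})-\sup\Delta_\theta,$$

Lemma 2.4 ii) shows that Λ is compact. Let c be the maximum in (3.3). For $\lambda\in\Lambda$ and any scheme, (2.4) gives

$$E_\theta\Sigma_n(\lambda\cdot I)\le E_\theta A_n(\theta)+C.\tag{3.4}$$

Hence $c(\theta,B)\ge c$. It remains to construct plans of cost at most cs+C, since these also give $c(\theta,B)\le c$.

Consider the simplex of pairs $(a,w)\ge0$ with w supported on B and $a+|w|=1$. There is a constant $C_0$ such that, on this simplex and after any history, the best expected m-step sum of $w\cdot I-a\Delta_\theta$ is at least $m\psi(a,w)-C_0$. Set

$$C_1=(1+c)(C_0+1),\qquad\chi(a,w)=C_0+|w|s-a(cs+C_1).$$

Suppose $\psi(a,w)=0$. Then a>0 by Lemma 2.4 ii), and $w/a\in\Lambda$. So $|w|\le ca$ and $a\ge1/(1+c)$, whence $\chi(a,w)\le-1$. Thus ψ is bounded away from zero on the compact set {χ≥0}. For some m=m(s) we therefore have $m\psi\ge\chi$ on the whole simplex.

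The vectors (d,i) of expected cost and expected informations of the m-step plans from a given history form a compact convex set. Suppose this set misses

$$\{(d,i):\ d\le cs+C_1,\ i_{\theta'}\ge s\text{ for }\theta'\in B\}.$$

Strict separation then gives a point (a,w) of the simplex with

$$m\psi(a,w)-C_0\le\max_{\text{plans}}(w\cdot i-ad)<|w|s-a(cs+C_1).$$

This contradicts $m\psi\ge\chi$. □

The next lemma shows that on an incompatible set, cost or information accumulates at a linear rate under every scheme.

*Lemma 3.2:* For $G\ni\theta$, let $F_G=\sum_{\theta'\in G}(\Delta_{\theta'}+I_{\theta\theta'})$. If $\rho_\theta(-F_G)=0$, then G is compatible.

*Proof:* Use a law that is greedy for $-F_G$ under θ. By (2.4), after every history the $P_\theta$-expected sum of $F_G$ over the whole future is at most a constant K>0. In particular, the divergences are bounded.

Fix $\theta'\in G$ and a history h. Let $\mathcal A$ be the event that $\Delta_{\theta'}$ sums to at most 2K over the next n steps. Then $P_\theta(\mathcal A\mid h)\ge1/2$, and the divergence between the two conditional laws of these steps is at most K. By (2.1),

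$$P_{\theta'}(\mathcal A\mid h)\ge\delta:=e^{-2K}/4.$$

Letting n→∞ gives the same bound for the infinite sum. Apply it at the successive times at which $A_n(\theta')$ has grown by more than 2K. This yields

$$P_{\theta'}\{A_\infty(\theta')>j(2K+\sup\Delta_{\theta'})\}\le(1-\delta)^j.$$

By (2.5), the loss at θ′ is bounded. □

*Theorem 3.1:* For every uniformly good scheme and every $c'<c(\theta)$,

$$P_\theta\{A_n(\theta)<c'\log n\}\to0.$$

Consequently, $\liminf_nL_n(\theta)/\log n\ge c(\theta)$.

*Proof:* We may assume c′>0. Choose ε>0 with $(1-\epsilon)c(\theta)>c'$, and let

$$G_n=\{\theta':Z_n(\theta,\theta')<(1-\epsilon)\log n\}.$$

For n≥2 this set contains θ.

*Step 1: $G_n$ is compatible with probability tending to one.* Let $G\ni\theta$ be incompatible. By Lemma 3.2, $\eta=-\rho_\theta(-F_G)>0$. Each process $Z_n(\theta,\theta')-\Sigma_nI_{\theta\theta'}$ is a martingale with bounded increments. Together with (2.4), this shows that

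$$\sum_{\theta'\in G}\big[A_n(\theta')+Z_n(\theta,\theta')\big]\ge\eta n/2$$

with probability tending to one. If also $G_n=G$ and n is large, then some $\theta'\in G$ has $A_n(\theta')\ge\eta'n$, where $\eta'=\eta/(3|G|)$. A change of measure gives

$$P_\theta\{A_n(\theta')\ge\eta'n,\ \theta'\in G_n\}\le n^{1-\epsilon}\,\frac{E_{\theta'}A_n(\theta')}{\eta'n}\to0.$$

Hence $P_\theta\{G_n=G\}\to0$.

*Step 2: information is rarely obtained below its price.* Let T be the smaller of n and the first t with $A_t(\theta)\ge c'\log n$. We claim that, for $\lambda\in\Lambda$,

$$E_\theta\big(\lambda\cdot Z_T-A_T(\theta)\big)^+=O(\sqrt{\log n}).\tag{3.5}$$

Apply (2.4) to $f=\lambda\cdot I-\Delta_\theta$, for which $\rho_\theta(f)=0$:

$$\Sigma_T(\lambda\cdot I)+\Sigma_T\Gamma=A_T(\theta)+v(H_0)-v(H_T)+M_T.\tag{3.6}$$

Since $A_T(\theta)\le c'\log n+C$, both nonnegative sums on the left have mean O(log n). Using $v-Q_\theta v=f+\Gamma$ and telescoping $v^2$, we find

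$$\begin{aligned}E_\theta M_T^2&=E_\theta\sum_{t<T}\big[v(H_{t+1})^2-(Q_\theta v(H_t,U_t))^2\big]\\&\le\sup v^2+2\sup|v|\;E_\theta\Sigma_T|f+\Gamma|=O(\log n).\end{aligned}$$

By Lemma 2.1 and Pinsker's inequality, the square of an increment of $Z(\theta,\theta')$ is at most $2\epsilon_0^{-2}I_{\theta\theta'}$. So $Z_T(\theta,\theta')-\Sigma_TI_{\theta\theta'}$ also has second moment O(log n) whenever $\lambda_{\theta'}>0$. Now (3.5) follows from (3.6) and Γ≥0.

*Step 3: conclusion.* For a compatible G, let λ attain (3.3) with $B=\Theta\setminus G$. On the event $\{A_n(\theta)<c'\log n,\ G_n=G\}$ we have T=n and

$$\lambda\cdot Z_T-A_T(\theta)\ge\big((1-\epsilon)c(\theta)-c'\big)\log n.$$

By (3.5), the probability of this event tends to zero. Sum over G and use Step 1. The bound on the loss follows from (2.5). □

The constant simplifies when rewards are observed. Let

$$B^+(\theta)=\{\theta':\mu^*(\theta')>\mu^*(\theta)\}.$$

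*Corollary 3.1:* If rewards are observed, then $c(\theta)=c(\theta,B^+(\theta))$.

*Proof:* By Lemma 2.5 and (2.1), a scheme with bounded loss at $\theta'\in B^+(\theta)$ has $D_n(\theta,\theta')\to\infty$. So compatible sets avoid $B^+(\theta)$, and $c(\theta)\ge c(\theta,B^+(\theta))$.

For the converse, use $g_\theta$. Let G consist of the $\theta'\notin B^+(\theta)$ for which $D_n(\theta,\theta')=o(n)$. Pinsker's inequality gives $|Q_\theta v_{\theta'}-Q_{\theta'}v_{\theta'}|\le C\sqrt{I_{\theta\theta'}}$. For $\theta'\in G$, summing the definition of $\Delta_{\theta'}$ and using the Cauchy–Schwarz inequality gives

$$0\le E_\theta A_n(\theta')=n\mu^*(\theta')-E_\theta J_n+o(n)\le o(n).$$

Hence $\rho_\theta(-F_G)=0$, and G is compatible.

If $\theta'\notin G\cup B^+(\theta)$, then $g_\theta$ gains unbounded information against θ′ at zero cost. By (3.4), $\lambda_{\theta'}=0$ for every $\lambda\in\Lambda$. So (3.3) gives $c(\theta,\Theta\setminus G)=c(\theta,B^+(\theta))$. □

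In the model and notation of [1], $\lambda\in\Lambda$ means that $\sum_{\theta'}\lambda_{\theta'}I^g(\theta,\theta')\le d_\theta(g)$ for every stationary law g. The constraint for the optimal law removes from $B^+(\theta)$ exactly the values outside the bad set B(θ) of [1]. Linear programming duality then identifies c(θ) with the constant in [1, (3.3)].

## IV. The Control Scheme

### A. Preliminaries

Call θ *self-revealing* if some scheme π has bounded loss at θ and satisfies

$$\liminf_n\frac{Z_n(\theta,\theta')}{\log n}>1\qquad P_\theta^\pi\text{-a.s.}\tag{4.1}$$

for every θ′ at which its loss is unbounded. For such θ, put $\pi_\theta=\pi$ and let $B_\theta$ be the set of those θ′.

For any other θ, take a set G attaining (3.2). Let $\pi_\theta$ be a scheme that shows G to be compatible, and put $B_\theta=\Theta\setminus G$. In both cases $\pi_\theta$ has bounded loss outside $B_\theta$.

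Put $\ell_k=\log(k+3)+2\log\log(k+3)$, so that $\sum_ke^{-\ell_k}<\infty$.

Our scheme is made of *phases*, each begun at a stopping time. The cost of a phase at θ is the sum of $\Delta_\theta$ over it. Its *evidence* $\xi(\theta,\theta')$ is the increment of $Z(\theta,\theta')$ over it.

*Lemma 4.1:* There are phases with the following properties, which hold conditionally on the past and uniformly in it.

a) The *probe* has a fixed positive length. For some $a_0\in(0,1]$ and ζ<1, it satisfies $E_\theta e^{-a_0\xi(\theta,\theta')}\le\zeta$ for all $\theta\ne\theta'$.

b) For each θ that is not self-revealing, there are *tests* indexed by j≥1 and a nondecreasing sequence $s_j\to\infty$ with $0\le s_j\le j^{1/4}$. Test j has length at most $j^{1/4}$. For $\theta'\in B_\theta$, it satisfies $|\xi(\theta,\theta')|\le Cj^{1/4}$ and $E_\theta\xi(\theta,\theta')\ge s_j$. Its expected cost at θ is at most $(c(\theta)+o(1))s_j$ as j→∞.

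c) For each θ there is an unending *run* whose expected total cost is at most C whenever the true value lies outside $B_\theta$. If θ is self-revealing, there are K,δ>0 for which the following event has $P_\theta$-probability at least δ: for all k≥0 and $\theta'\in B_\theta$, the evidence after k steps is at least $\ell_k-K$.

*Proof:* a) Use $m_0$ uniformly random controls, with $m_0$ large enough for all pairs in Lemma 2.4 ii). The evidence is bounded and has mean at least some η>0. Hoeffding's lemma gives $E_\theta e^{-a\xi}\le e^{-a\eta+Ca^2}$, which is less than one for small a>0.

b) Let $s_j$ be the largest positive integer $s\le j^{1/4}$ with $m(s)\le j^{1/4}$, and use the plan of Lemma 3.1 for $B_\theta$. If there is no such s, let $s_j=0$ and let the test be empty.

c) Start $\pi_\theta$ afresh. The bound on the cost follows from (2.5) and Lemma 2.2 i), ii). Under (4.1), $\inf_k(Z_k(\theta,\theta')-\ell_k)$ is almost surely finite for each initial observation and each $\theta'\in B_\theta$. Lemma 2.2 i), iii) gives the last assertion. □

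### B. Description of the Control Scheme

The scheme $\gamma^*$ proceeds in rounds. Round j starts at time $\tau_j$, with $\tau_1=0$.

1) Perform the probe. Let $\hat\theta_j$ maximize the likelihood of the data at its end.

2) If $\hat\theta_j$ is not self-revealing, perform test j for $\hat\theta_j$.

3) Start the run for $\hat\theta_j$. When k≥0 of its steps have been made, make another one if and only if the current log-likelihood ratios satisfy

$$Z(\hat\theta_j,\theta')\ge\ell_k+2\log j\quad\text{for all }\theta'\in B_{\hat\theta_j}.\tag{4.2}$$

Round j+1 starts when (4.2) first fails. If it never fails, then $\tau_i=\infty$ for all i>j.

Each round carries a bounded overhead for the probe and for changing laws. Because $s_j\to\infty$, this overhead is small compared with the information gained in the tests.

### C. Upper Bound on the Loss

*Theorem 4.1:* Under F1–F3, the scheme $\gamma^*$ satisfies

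$$\lim_{n\to\infty}\frac{L_n(\theta)}{\log n}=c(\theta)\qquad\text{for every }\theta\in\Theta.\tag{4.3}$$

If θ is self-revealing, then $\sup_nL_n(\theta)<\infty$.

*Proof:* Let θ be the true value, and write $Z_t(\theta')=Z_t(\theta,\theta')$. For 0<a≤1, the process $e^{-aZ_t(\theta')}$ is a nonnegative supermartingale with initial mean at most one.

Let $\sigma_j$ be the end of probe j. Lemma 4.1 a), with optional stopping between probes, gives

$$E_\theta\big[e^{-a_0Z_{\sigma_j}(\theta')};\ \tau_j<\infty\big]\le\zeta^j\qquad(\theta'\ne\theta).\tag{4.4}$$

Therefore

$$P_\theta\{\tau_j<\infty,\ \hat\theta_j\ne\theta\}\le|\Theta|\zeta^j.\tag{4.5}$$

*Step 1: reduction to the number of rounds.* By (4.5), tests for wrong estimates have total expected cost at most $C\sum_jj^{1/4}\zeta^j<\infty$.

Consider a run in round j for a value θ′ with $\theta\in B_{\theta'}$. Its (k+1)st step is made only if the martingale $e^{-Z_t(\theta')}$ has reached $j^2e^{\ell_k}$. By the maximal inequality, the expected number of all such steps is at most

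$$|\Theta|\sum_{j,k}j^{-2}e^{-\ell_k}<\infty.$$

Every other run, and every probe, has conditional expected cost at most C. Stopping a run cannot increase its cost, because $\Delta_\theta\ge0$. Hence

$$E_\theta A_n(\theta)\le C+\sum_j\kappa_jP_\theta\{\tau_j<n\},\tag{4.6}$$

where the constants $\kappa_j$ are bounded if θ is self-revealing, and $\kappa_j=(c(\theta)+o(1))s_j$ otherwise.

*Step 2: θ is self-revealing.* By (4.4), the event that $\tau_j<\infty$ and $Z_{\sigma_j}(\theta')\le K+2\log j$ for some $\theta'\ne\theta$ has probability at most $Cj^2\zeta^j$.

On the rest of $\{\tau_j<\infty\}$ we have $\hat\theta_j=\theta$, and there is no test. By Lemma 4.1 c), the run then never ends with conditional probability at least δ. Thus

$$P_\theta\{\tau_{j+1}<\infty\}\le(1-\delta)P_\theta\{\tau_j<\infty\}+Cj^2\zeta^j.$$

These probabilities are summable, so (4.6) is bounded in n.

*Step 3: θ is not self-revealing.* Put $S_j=s_1+\dots+s_j$, so that $S_j/j\to\infty$. Fix $\epsilon\in(0,1/3)$. For given j, take $a=j^{-3/4}$.

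If i≤j, $\hat\theta_i=\theta$, and $\theta'\in B_\theta$, then Hoeffding's lemma bounds the conditional mean of $e^{-a\xi(\theta,\theta')}$ in test i by $\exp(-as_i+Ca^2\sqrt i)$. In all other phases we use the supermartingale property. Since $a^2\sum_{i\le j}\sqrt i\le1$,

$$E_\theta\Big[\exp\Big(-aZ_{\tau_{j+1}}(\theta')+a\sum_{i\le j}s_i1\{\hat\theta_i=\theta\}\Big);\ \tau_{j+1}<\infty\Big]\le C.\tag{4.7}$$

If $\hat\theta_i=\theta$ for all $\epsilon j<i\le j$, the sum in (4.7) is at least $(1-\epsilon)S_j$, because $(s_i)$ is nondecreasing.

Let $\mathcal E_j$ be the event that $\tau_{j+1}<\infty$ and at least one of the following holds: $\hat\theta_j\ne\theta$, or $Z_{\tau_{j+1}}(\theta')<(1-2\epsilon)S_j$ for some $\theta'\in B_\theta$. By (4.5), (4.7), and Markov's inequality, for large j,

$$P_\theta(\mathcal E_j)\le C\zeta^{\epsilon j}+Ce^{-a\epsilon S_j}\le Ce^{-\epsilon j^{1/4}}.\tag{4.8}$$

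On $\{\tau_{j+1}<n\}\setminus\mathcal E_j$, the failure of (4.2) implies

$$(1-2\epsilon)S_j<\ell_n+2\log j.$$

For large j we have $s_{j+1}+2\log j\le\epsilon S_j$, so this in turn implies $(1-3\epsilon)S_{j+1}<\ell_n$.

Let N be the largest index with $(1-3\epsilon)S_N\le\ell_n$. For large n and all j≥N, we have shown that $\{\tau_{j+1}<n\}\subset\mathcal E_j$. By (4.6) and (4.8),

$$E_\theta A_n(\theta)\le(c(\theta)+o(1))S_N+O(1)\le\frac{c(\theta)+o(1)}{1-3\epsilon}\log n.$$

Let ε→0 and use (2.5).

Steps 2 and 3 give the upper bound at every θ, so $\gamma^*$ is uniformly good. Theorem 3.1 now gives (4.3). In particular, c(θ)=0 when θ is self-revealing. □

In the model of [1], suppose that the bad set of θ is empty, and use the optimal stationary law for θ. If θ′ gives this law the same transition matrix, then the law is also optimal at θ′. Otherwise $Z_n(\theta,\theta')/n$ has a positive limit by the ergodic theorem. So θ is self-revealing, and Theorem 4.1 recovers the bounded loss proved in [1].

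### D. An Example

A hidden symmetric chain on {0,1} starts from the uniform law and changes state with probability 1/4. The signal $O_t$ is its state, reversed independently with probability 1/4.

There are two controls. After control 0, a variable $W_{t+1}$ equals 0. After control 1, it is an independent sign, equal to +1 with probability 1/2 under θ and 3/4 under θ′. Let $W_0$ be uniform on {−1,0,1}, and let $Y_t=(O_t,W_t)$.

Put $\phi(h)=P\{O_{t+1}=1\mid H_t=h\}\in[3/8,5/8]$ and $\bar\phi=\sup_h\phi(h)$. The two filter updates are strictly increasing, and the update for signal 1 exceeds that for signal 0. Along a string of ones, φ increases strictly to $\bar\phi$, so the supremum is never attained. By Lemma 2.1, $\bar\phi-\phi(h)\le C\beta^k$ after k consecutive ones.

For a constant $0\le\Delta_0<1/4$, let the reward be

$$|W_t|(O_t-\bar\phi-\Delta_0)+W_t.$$

Conditions F1–F3 hold. Control 0 is strictly better after every history at θ, and control 1 is strictly better at θ′. Taking $v_\theta$ to be the current reward, we have

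$$\Delta_\theta(h,u)=u\,(\Delta_0+\bar\phi-\phi(h)),\qquad I_{\theta\theta'}(h,u)=uI_0,\qquad I_0=\tfrac12\log\tfrac43.$$

If $\lambda I_0\le\Delta_0$, the bonus λ never makes control 1 profitable. If $\lambda I_0>\Delta_0$, it does so after every sufficiently long string of ones. Hence

$$c(\theta)=\Delta_0/I_0.$$

When one of the last k signals is 0, $\bar\phi-\phi(h)$ is at least a positive constant depending on k. Strings of k ones have frequency at most $(5/8)^k$. Every law that uses control 1 with positive frequency therefore pays strictly more than c(θ) per unit of divergence. Thus c(θ) cannot be obtained by optimizing over a finite family of stationary laws, as is done in [1], [3].

Now let $\Delta_0=0$. Use control 1 for the ith time as soon as $\lceil\sqrt i\rceil$ consecutive ones have appeared since its previous use. The total cost is at most $C\sum_i\beta^{\sqrt i}<\infty$.

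The mean wait for k consecutive ones is at most $k(8/3)^k$. By Markov's inequality and the Borel–Cantelli lemma, almost surely the ith use occurs before time $e^{C\sqrt i}$ for all large i. The strong law then gives $Z_n(\theta,\theta')/\log n\to\infty$, so θ is self-revealing.

The loss of $\gamma^*$ at θ is thus bounded, although the unique optimal law gives no information against the better value θ′. In the model of [1], such a value always forces logarithmic loss.

## V. Chains Without Forgetting

We now drop F1–F3, allow any observation map, and assume the following instead.

**R1)** The supports of $p(\cdot\,;\theta)$ and $P(x,\cdot\,;u,\theta)$ do not depend on θ.

**R2)** There is a control $u_0$ with the following property. For every η>0 there is d=d(η) such that, for every θ and every starting state, d uses of $u_0$ leave the state with a law between $e^{-\eta}p(\cdot\,;\theta)$ and $e^\eta p(\cdot\,;\theta)$.

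**R3)** For each θ there are a constant $\mu^*(\theta)$ and a bounded function $v_\theta$ on the probability vectors on $\mathcal X$ such that

$$\mu^*(\theta)+v_\theta(b)=\max_u\Big\{\sum_xb(x)r(x,u;\theta)+E_\theta[v_\theta(b')\mid b,u]\Big\},$$

where b′ is the conditional law of the next state given the next observation.

**R4)** Rewards are observed, and the numbers $\mu^*(\theta)$ are distinct.

Condition R2 holds if $u_0$ replaces the system by a new one. It also holds if the chain under $u_0$ is irreducible and aperiodic and starts in equilibrium. Condition R3 is the standing assumption of [13].

Let $\Delta_\theta$ be the slack in R3, evaluated at the conditional law of the state, and let $g_\theta$ be greedy. Identity (2.4) for the reward then holds for every initial law. So (2.5) and Lemma 2.5 remain valid.

*Theorem 5.1:* Under R1–R4, put $c(\theta)=c(\theta,B^+(\theta))$, as defined by (3.1). This constant is finite, and every uniformly good scheme satisfies $\liminf_nL_n(\theta)/\log n\ge c(\theta)$. There is one scheme that satisfies (4.3) and has bounded loss at every self-revealing θ.

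*Proof:* For a uniformly good scheme, Lemma 2.5 and (2.1) give $D_n(\theta,\theta')\ge(1-o(1))\log n$ for all $\theta'\in B^+(\theta)$. The lower bound follows from (3.1).

For the upper bound, define an *η-restart* as d(η) uses of $u_0$, during which all resulting observations but the last are discarded. Within our scheme, $\mathcal F_t$ and $Z_t$ now refer to the retained data. By R1, $e^{-Z_t}$ is still a martingale of mean one.

Steps 1–3 of the proof of Theorem 4.1 use only this martingale property, (2.5), the bound $0\le\Delta_\theta\le C$, and Lemma 4.1. They do not require the costs to be adapted to $\mathcal F_t$. It therefore suffices to prove Lemma 4.1 again. If θ is not self-revealing, we take $\pi_\theta=g_\theta$ and $B_\theta=\Theta\setminus\{\theta\}$.

*Effect of a restart.* Let η≤1, and follow an η-restart by n steps of a scheme γ started afresh. By R2, the conditional law of the new history has density in $[e^{-\eta},e^\eta]$ with respect to $P^\gamma_\theta$, for every θ. Thus the evidence ξ is within 2η of the log-likelihood ratio Z′ computed afresh. Since $P^\gamma_\theta\{Z'\le-z\}\le e^{-z}$, we have $E_\theta^\gamma(Z')^-\le1$. Hence

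$$E_\theta\,\xi(\theta,\theta')\ge e^{-\eta}D_n^\gamma(\theta,\theta')-C.\tag{5.1}$$

By R3, the shortfall $n\mu^*(\theta)-E^\gamma_\theta J_n$ is at least −C for every initial law, and it is linear in that law. Moreover, expected cost and shortfall over an interval differ by at most C. Applying R2 to the nonnegative linear function obtained by adding C to the shortfall, we get

$$E_\theta[\text{cost}]\le e^\eta L_n^\gamma(\theta)+C(1+d(\eta)).\tag{5.2}$$

Both bounds hold conditionally on the retained past.

*Probes.* For each parameter value in turn, make a 1-restart and use its greedy law for n steps. Given $\theta\ne\theta'$, consider the piece belonging to the value with the larger $\mu^*$.

For this piece, $E_\theta e^{-\xi/2}$ is the Hellinger affinity of the two conditional laws. Splitting it over $\mathcal A_n$ and its complement, Lemma 2.5 and the Cauchy–Schwarz inequality bound it by $C/\sqrt n$. The other pieces contribute factors of at most one. A large fixed n gives a) with $a_0=1/2$.

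By Jensen's inequality, j probes produce divergence at least $2j\log(1/\zeta)$, with loss O(j). Discarding data can only lower the divergence. Hence c(θ)<∞.

*Tests.* Given η, definition (3.1) provides arbitrarily large s, with corresponding γ and n, such that

$$L_n^\gamma(\theta)\le(c(\theta)+\eta)s,\qquad D_n^\gamma(\theta,\theta')\ge s\quad(\theta'\in B^+(\theta)).$$

By R4, Lemma 2.5, and (2.1), some number n′ of steps of $g_\theta$ gives divergence at least s against all remaining $\theta'\ne\theta$. The loss of these steps is at most C.

Perform these two experiments, each after an η-restart. Each has nonnegative expected evidence against every value. By (5.1) and (5.2), the combined phase has expected evidence at least $e^{-\eta}s-C$ against every $\theta'\ne\theta$, and expected cost at most

$$e^\eta(c(\theta)+\eta)s+C(1+d(\eta)).$$

Let η→0, choosing s so large that $d(\eta)/s\to0$. We obtain a sequence of phases with expected evidence at least $s^{(i)}\uparrow\infty$ and expected cost at most $(c(\theta)+o(1))s^{(i)}$. Each has a fixed length, and its absolute evidence is bounded uniformly in the past.

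As test j, use the last phase i≤j for which the length, this bound, and $s^{(i)}$ are all at most $j^{1/4}$, and put $s_j=s^{(i)}$. If there is none, use the empty test and put $s_j=0$. This proves b).

*Runs.* Make a 1-restart and then use $\pi_\theta$. The bound on the cost follows from (5.2). The assertion about evidence follows from (4.1), the density bound, and the boundedness of $\ell_{k+d(1)}-\ell_k$. This proves c). □

## VI. Conclusions

The logarithmic law of [1] does not depend on seeing the state. Under F1–F3, one scheme is asymptotically efficient at every parameter value, and its coefficient is the least price of rejecting all values outside a compatible set. With observed rewards, only values with a larger optimal mean reward contribute to this price. The latter formula also holds under R1–R4, where the filter need not forget.

Our schemes use exact solutions of planning problems for known parameters, and we make no claim about the effort needed to compute them. We have shown that being self-revealing suffices for bounded loss, but not that it is necessary. The case of equal optimal mean rewards in the absence of forgetting also remains open.
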